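# EXACT RATES OF CONVERGENCE IN THE HAUSDORFF METRIC FOR WRAPPED GAUSSIAN SEQUENCES WITH ARBITRARILY SLOW DECAY OF CORRELATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We wrap a nondegenerate stationary Gaussian sequence on a torus and ask how fast its covariance must decay for the sample to approach the torus, in the Hausdorff metric, as an i.i.d. sample does. The answer is that any decay suffices. If the covariance tends to zero, the i.i.d. rate holds with the i.i.d. constant, almost surely and in mean. On the circle, the Gumbel limit also holds, provided the minimum of the density is replaced by its empirical counterpart. Berman's condition matters only for the deterministic normalization. These results cover sequences that are not $\beta$-mixing and have no minimal index. Indeed, on the circle, a minimal index exists if and only if the spectral measure is not purely singular. Ergodicity alone gives no rate.

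**Keywords:** Hausdorff metric, wrapped Gaussian sequence, long memory, maximal spacing, minimal index, Berman's condition, Bonferroni-type inequality.

**2020 Mathematics Subject Classification:** Primary 60G15, 60G70. Secondary 60G10, 62G05.

**Contents.** 1. Introduction. 2. An approach based on the empirical density. 3. The minimal index of a wrapped Gaussian sequence. 4. Explicit examples. 5. Proofs. References.

## 1. INTRODUCTION

The Hausdorff distance from a sample to its support is the radius of the largest hole left by the sample. For a set $\mathbb X_n=\{X_1,\dots,X_n\}$ in the flat torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, it equals
$$d_H(\mathbb X_n,\mathbb T^d)=\max_{x\in\mathbb T^d}\ \min_{1\le i\le n}\operatorname{dist}(x,X_i).$$
It controls the error in support estimation and in the estimation of persistence diagrams [4]. For i.i.d. samples with a positive continuous density, its order is $(\ln n/n)^{1/d}$, and exact constants and limit laws are known [1, 7, 14, 20].

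Louhichi [18], continuing [15], proved an upper bound of the i.i.d. order, in mean, for two classes of stationary sequences. The first consists of sequences having a *minimal index* $\theta^*\in\,]0,1]$. This means that, for $\epsilon\le\epsilon_0$ and $n\ge n_0$,
$$\sup_x\mathbb P\Big(\min_{1\le i\le n}\operatorname{dist}(x,X_i)>\epsilon\Big)\le c\,(1-\kappa_\epsilon)^{n\theta^*},\tag{1}$$
where $\kappa_\epsilon\in\,]0,1[$. The rate above corresponds to $\kappa_\epsilon=a\epsilon^d$. The second class consists of polynomially $\beta$-mixing sequences satisfying a local dependence condition. Mixing assumptions also underlie the recent bounds of [13] for nearest-neighbor radii.

Both approaches of [18] are modeled on extreme value theory, and the simulated examples there live on the circle and the torus. Extreme value theory has a third classical setting, that of Gaussian sequences, where the hypotheses concern only the covariance. Wrapping such a sequence gives a standard model for directional time series [12]. This suggests the following question.

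*How fast must the covariance of a Gaussian sequence decay for the wrapped sequence to fill the torus like an i.i.d. sample?*

For Gaussian maxima, the classical Gumbel limit holds under Berman's condition $r(j)\ln j\to0$ on the correlations [2], and other limits appear under slower decay [17, 19]. The usual comparison arguments do not transfer to holes. Avoiding a small ball is not a monotone event. Moreover, a hole depends on the observations at a polynomially small scale, while their correlations may decay more slowly than any power of $1/\ln n$.

We prove that no speed of decay is needed (Theorem 2.3). On the circle we also obtain the fluctuations (Theorem 2.4). Both results come from Theorem 2.1, which says that small sets are avoided as they would be by a Poisson process driven by the empirical density.

The closest work known to us on the local structure of dependent Gaussian values is that of Bovier and Kurkova [3]. Under quantitative assumptions on the covariance, they obtain Poisson limits in windows containing a bounded expected number of points. Like them, we separate degenerate from nondegenerate tuples of indices. The largest hole, however, requires tuples of size of order $\ln n$ and relative estimates for probabilities of order $1/n$. The gaps of Feng and Muirhead [11] are gaps in time between zeros, which is a different problem. To our knowledge, even the order of $d_H(\mathbb X_n,\mathbb T^d)$ was not known under our assumptions.

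Section 2 states the main results. Section 3 determines when a minimal index exists. Section 4 gives examples, and Section 5 contains the proofs.

We write $[n]=\{1,\dots,n\}$, $\#S$ for cardinality, $|B|$ for Lebesgue measure, $|t|$ for the Euclidean norm, and $\mathbf e(x)=e^{2\pi\mathrm i x}$. Events hold *with overwhelming probability* (w.o.p.) if their probability is $1-O(n^{-A})$ for every $A$. The symbol $cst$ stands for positive constants independent of $n$. Estimates are understood for $n$ large.

## 2. AN APPROACH BASED ON THE EMPIRICAL DENSITY

Let $(G_i)_{i\in\mathbb Z}$ be a centered stationary Gaussian sequence in $\mathbb R^d$, and let $X_i=G_i \bmod \mathbb Z^d$. Throughout this section we assume the following.

$(\mathcal A_1)$ $\operatorname{Cov}(G_0,G_j)\to0$ as $j\to\infty$.

$(\mathcal A_2)$ For every $m$, the vector $(G_1,\dots,G_m)$ has a nonsingular covariance matrix.

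If $d=1$ and $G_1\neq0$, then $(\mathcal A_2)$ follows from $(\mathcal A_1)$. Indeed, the spectral measure then has no atoms, and a nonzero trigonometric polynomial has finitely many zeros. The same holds for $d$ independent nonzero coordinate sequences.

Let $f$ be the density of $X_1$, which is smooth and positive, and let $f_*=\min f$. Let $\mu_n$ be the empirical measure of $X_1,\dots,X_n$. Define
$$\hat\mu_n(t)=\frac1n\sum_{i=1}^n\mathbf e(-t\cdot X_i),\qquad f_n(x)=\sum_{t\in\mathbb Z^d,\ |t|\le\ln n}\hat\mu_n(t)\,\mathbf e(t\cdot x).$$

**Theorem 2.1.** *Let $\chi=1/(13d)$. On an extension of the probability space, there are $\sigma$-fields $\mathcal G_n$ and $\mathcal G_n$-measurable random continuous functions $g_n$ such that $\|g_n-f_n\|_\infty\le n^{-\chi}$ w.o.p. and, for all $L,A>0$,*
$$\sup_{|B|\le L\ln n/n}\mathbb P\Big(\Big|\,\mathbb P(\mathbb X_n\cap B=\emptyset\mid\mathcal G_n)\,e^{n\int_Bg_n}-1\Big|>n^{-\chi}\Big)=O(n^{-A}).$$
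*The supremum runs over Borel subsets $B$ of $\mathbb T^d$.*

The error is polynomially small however slowly the covariance decays. The effect of long memory is carried by $f_n$, which we control next.

**Proposition 2.2.** *Almost surely, $f_n\to f$ in $C^2(\mathbb T^d)$. Moreover, there is a constant $c>0$ such that $\min f_n\ge c$ w.o.p.*

We can now answer the question of the introduction. Let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$.

**Theorem 2.3.** *Almost surely and in $L^p$ for every $p<\infty$,*
$$\frac{n}{\ln n}\,d_H(\mathbb X_n,\mathbb T^d)^d\longrightarrow\frac1{\omega_df_*}.$$
*In particular,*
$$\mathbb E\big(d_H(\mathbb X_n,\mathbb T^d)\big)\sim\Big(\frac{\ln n}{\omega_df_*\,n}\Big)^{1/d}.$$

Suppose now that $d=1$. Write $\sigma^2=\operatorname{Var}G_1$ and $r(j)=\operatorname{Corr}(G_0,G_j)$. Then $M_n=2d_H(\mathbb X_n,\mathbb T)$ is the largest spacing of the sample. With $z=e^{-2\pi^2\sigma^2}$, Jacobi's triple product gives
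$$f(x)=\prod_{j\ge1}(1-z^{2j})\big(1+2z^{2j-1}\cos2\pi x+z^{4j-2}\big).$$
Hence $f$ attains its minimum only at $1/2$, and $f''_*:=f''(1/2)>0$. Put
$$b_n=\ln n-\frac12\ln\ln n+\frac12\ln\frac{2\pi f_*^3}{f_*''},$$
and let $\Gamma$ have the Gumbel law $\mathbb P(\Gamma\le x)=\exp(-e^{-x})$.

**Theorem 2.4.** *Let $d=1$.*

1. *With no further assumption, $nM_n\min f_n-b_n$ converges in law to $\Gamma$.*
2. *If $r(j)\ln j\to\gamma\in[0,\infty[$, then $nM_nf_*-b_n$ converges in law to*
$$\Gamma+\frac{\gamma\sigma^2f''_*}{2f_*}.$$

Thus Berman's condition gives the i.i.d. limit with the i.i.d. normalization, and it cannot be relaxed to $r(j)\ln j=O(1)$ for that purpose. When $\gamma>0$, the limit for Gaussian maxima is the convolution of a Gumbel law with a normal law [19]. For the Hausdorff distance, only a deterministic shift appears.

## 3. THE MINIMAL INDEX OF A WRAPPED GAUSSIAN SEQUENCE

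The next result gives the exact scope of the first approach of [18] for this model on the circle. It does not require $(\mathcal A_1)$.

**Proposition 3.1.** *Let $(G_i)$ be a real centered stationary Gaussian sequence with spectral measure $\nu\neq0$, and let $X_i=G_i\bmod1$.*

1. *If $\nu$ has a nonzero absolutely continuous part, then (1) holds for some $\theta^*>0$ and $\kappa_\epsilon=a\epsilon$ with $a>0$.*
2. *If $\nu$ is purely singular, then (1) fails for every choice of $\theta^*$ and $\kappa_\epsilon$.*

The second part is a direct consequence of a theorem of Feldheim, Feldheim and Mukherjee [10].

## 4. EXPLICIT EXAMPLES

**4.1. Very long memory.** By Pólya's criterion, $r(j)=1/\ln\ln(|j|+e^e)$ is a correlation function. Theorem 2.3 and the first part of Theorem 2.4 apply to it. The correlation functions $r(j)=\gamma/\ln(|j|+e^\gamma)$, $\gamma>0$, realize every positive shift in the second part.

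**4.2. A sequence that is not $\beta$-mixing and has no minimal index.** Take for $\nu$ the Riesz product
$$\prod_{l\ge1}\big(1+l^{-1/2}\cos(2\pi4^l\lambda)\big).$$
Its Fourier coefficients tend to zero, and it is singular because $\sum_l 1/l=\infty$ [21, Chapter V]. By Proposition 3.1, $(X_i)$ has no minimal index. A Gaussian system with singular spectral measure has zero entropy [8], so its nontrivial factor $(X_i)$ is not $\beta$-mixing. Berman's condition also fails, since $r(4^l)=l^{-1/2}/2$. Nevertheless, $\mathbb E(d_H(\mathbb X_n,\mathbb T))\sim\ln n/(2f_*n)$, and the first part of Theorem 2.4 holds.

**4.3. Ergodic sequences with no rate.** For Gaussian sequences, $(\mathcal A_1)$ is equivalent to mixing in the sense of ergodic theory [5]. It cannot be replaced by ergodicity.

**Proposition 4.1.** *For every positive sequence $a_n\to0$, there is an ergodic real Gaussian sequence satisfying $(\mathcal A_2)$ such that $\limsup_n\mathbb E(d_H(\mathbb X_n,\mathbb T))/a_n=\infty$.*

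## 5. PROOFS

Assumptions $(\mathcal A_1)$ and $(\mathcal A_2)$ are in force in Subsections 5.1–5.7. We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of the Gaussian subspace of $L^2(\mathbb P)$ generated by $(G_i)$. Let $V_S$ be the span of the coordinates of the $G_i$, $i\in S$, and let $\Sigma$ be the covariance matrix of $G_1$.

### 5.1. Regular sets of indices

We first show that sets of $O(\ln n)$ indices are very rarely degenerate.

**Lemma 5.1.** *For each $q$ there is $c_q>0$ such that $\|\sum_{i\in S}t_i\cdot G_i\|\ge c_q|t|$ whenever $\#S\le q$ and $t\in(\mathbb R^d)^S$.*

**Proof.** Otherwise there is a sequence of sets $\{i_1<\dots<i_s\}$, with $s$ fixed, along which the least eigenvalue of the covariance matrix tends to zero. Along a subsequence, each difference $i_{j+1}-i_j$ is constant or tends to infinity. By $(\mathcal A_1)$ the matrices converge to a block diagonal matrix. Its blocks are nonsingular by $(\mathcal A_2)$, a contradiction. $\square$

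**Lemma 5.2.** *Fix $q$ and $K$. For $n$ large, to each subspace $F$ of dimension at most $K\ln n$ one can assign a set $E(F)\subset[n]$, with $\#E(F)\le\sqrt n$, such that*
$$\operatorname{dist}(y,F)\ge\|y\|/2\quad\text{whenever } y\in V_J,\ J\subset[n]\setminus E(F),\ \#J\le q.$$

**Proof.** By enlarging $F$, we may assume that its dimension is $D=\lceil K\ln n\rceil\ge3$. Fix a small $\delta>0$. By Lemma 5.1 and $(\mathcal A_1)$, there is an integer $m$ such that $|\langle y,y'\rangle|\le\delta^2$ for unit vectors $y\in V_J$ and $y'\in V_{J'}$, whenever $J,J'$ have at most $q$ elements and are at distance greater than $m$.

For as long as possible, choose a set $J_l\subset[n]$ of at most $q$ elements, at distance greater than $m$ from the earlier sets, and a unit vector $y_l\in V_{J_l}$ with $\operatorname{dist}(y_l,F)<1/2$. Let $N$ be the number of steps.

If a unit vector $v$ satisfies $\langle y_l,v\rangle\ge2\delta$ for $M$ values of $l$, then taking the squared norm of the sum of these $y_l$ gives $4\delta^2M^2\le M+\delta^2M^2$. Thus $M\le\delta^{-2}$.

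Now let $v$ be uniform on the unit sphere of $F$. A coordinate of $v$ has density at least $\frac12(1-s^2)^{D/2}$ on $[-1,1]$, and the projection of $y_l$ on $F$ has norm at least $1/2$. Integrating over $[4\delta,6\delta]$ gives
$$\mathbb P(\langle y_l,v\rangle\ge2\delta)\ge\delta(1-36\delta^2)^{D/2}.$$
Summing over $l$, we get $N\le\delta^{-3}(1-36\delta^2)^{-D/2}\le n^{1/3}$, if $\delta$ is small enough in terms of $K$. The set of indices within distance $m$ of $\bigcup_lJ_l$ has the required properties. $\square$

If $i\notin E(V_S)$, the conditional covariance of $G_i$ given $(G_j)_{j\in S}$ lies between $\Sigma/4$ and $\Sigma$. Hence there are constants $0<c_*\le1\le C_*$, *depending only on $\Sigma$*, such that for these $i$,
$$\text{the conditional density of }X_i\text{ given }(G_j)_{j\in S}\text{ takes values in }[c_*,C_*].\tag{2}$$

Given $K\ge1$, put $k=\lceil K\ln n\rceil$. Call $S\subset[n]$ *regular* if $\#S\le k$ and

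$(\mathcal R_1)$ $\|\sum_{i\in S}t_i\cdot G_i\|\ge k^{-2}|t|$ for all $t\in(\mathbb R^d)^S$;

$(\mathcal R_2)$ $(X_i)_{i\in S}$ has a density bounded by $(eC_*)^k$.

The empty set is regular, and subsets of regular sets are regular.

**Lemma 5.3.** *Fix $K$ and $A$. For $n$ large and every $s\le k$, at most $n^{-A}n^s/s!$ subsets of $[n]$ of size $s$ are not regular.*

**Proof.** Let $I_1,\dots,I_s$ be independent and uniform on $[n]$. We bound the probability that they are distinct and form a set that is not regular. Fix an integer $q>2A$ and apply Lemma 5.2 with $q$ and $2dK$. For $J\subset[s]$, write $F_J=V_{\{I_j:\,j\in J\}}$.

Suppose that $(\mathcal R_1)$ fails. Then there is $t$ with
$$\max_j|t_j|=1,\qquad\Big\|\sum_{j\le s}t_j\cdot G_{I_j}\Big\|<k^{-3/2}.$$
Lemma 5.1 forces $s>q$. Let $J$ consist of the positions of the $q$ largest $|t_j|$, and let $\tau=\min_{j\in J}|t_j|$. Then
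$$c_q\le\Big\|\sum_{j\in J}t_j\cdot G_{I_j}\Big\|\le k^{-3/2}+cst\,k\tau,$$
so $\tau\ge cst/k$.

For every nonempty $J'\subset J$, the vector $\sum_{j\in J'}t_j\cdot G_{I_j}$ therefore has norm at least $c_q\tau>2k^{-3/2}$. It also lies within $k^{-3/2}$ of $F_{[s]\setminus J'}$. Hence $I_j\in E(F_{[s]\setminus J'})$ for some $j\in J'$. Starting from $J'=J$ and removing such positions one at a time, we obtain distinct $j_1,\dots,j_q$ with
$$I_{j_l}\in E\big(F_{[s]\setminus\{j_l,\dots,j_q\}}\big),\qquad 1\le l\le q.$$
For fixed $j_1,\dots,j_q$, reveal the other indices first, and then $I_{j_1},\dots,I_{j_q}$ in this order. The displayed event has probability at most $n^{-q/2}$. So $(\mathcal R_1)$ fails with probability at most $k^qn^{-q/2}$.

Likewise, the probability that $I_j\in E(F_{[j-1]})$ for at least $q$ positions $j$ is at most $k^qn^{-q/2}$. Suppose that this does not happen and that $(\mathcal R_1)$ holds. By (2), all but at most $q$ of the successive conditional densities of the $X_{I_j}$, given the earlier $G_{I_l}$, are bounded by $C_*$. The others are bounded by $cst\,k^{2d}$, since the conditional covariances are at least $k^{-4}\mathrm{Id}$. As $(cst\,k^{2d})^q\le e^k$, property $(\mathcal R_2)$ holds. Finally, $2k^qn^{-q/2}\le n^{-A}$. $\square$

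### 5.2. A Bonferroni-type inequality

The next lemma truncates inclusion–exclusion to a family closed under taking subsets, as in Brun's sieve. We need to allow signed weights.

**Lemma 5.4.** *Let $\mathcal S$ be a nonempty family of subsets of $[n]$ of size at most $k$, closed under taking subsets. For $x\in[-1,1]^n$, put $x_S=\prod_{i\in S}x_i$ and*
$$H(x)=\sum_i|x_i|,\qquad Z(x)=\sum_{S\in\mathcal S}(-1)^{\#S}x_S,\qquad\Delta(x)=\sum_{S\in\mathcal S}\ \sum_{i:\,S\cup\{i\}\notin\mathcal S}|x_S|.$$
*Then $\mathbf 1_{H(x)>2k+1}\le\Delta(x)$ and*
$$\Big|Z(x)-\mathbf 1_{H(x)\le2k+1}\prod_{i=1}^n(1-x_i)\Big|\le e^{2k+1}\Delta(x).$$

**Proof.** Expand the product. Group the sets outside $\mathcal S$ according to their shortest initial segment $S\cup\{i\}$, with $i>\max S$, that lies outside $\mathcal S$. Each group contributes $\pm x_Sx_i\prod_{l>i}(1-x_l)$, whose modulus is at most $|x_S|e^{H(x)}$. This settles the case $H(x)\le2k+1$.

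Let $Q=\sum_{S\in\mathcal S}|x_S|\ge1$. In $QH(x)=\sum_{S,i}|x_S||x_i|$, the terms with $i\in S$ contribute at most $kQ$. So do the terms with $i\notin S$ and $S\cup\{i\}\in\mathcal S$. Thus $QH(x)\le2kQ+\Delta(x)$. If $H(x)>2k+1$, it follows that $\max(1,|Z(x)|)\le Q\le\Delta(x)$. $\square$

### 5.3. Empirical Fourier coefficients

**Lemma 5.5.**

1. *W.o.p., $|\hat\mu_n(t)|\le n^{-1/3}$ for all $t\in\mathbb Z^d$ with $\ln n<|t|\le n$.*
2. *For each $A$ there is $t_0$ such that, with probability $1-O(n^{-A})$, $|\hat\mu_n(t)|\le|t|^{-d-3}$ for all $t\in\mathbb Z^d$ with $t_0\le|t|\le\ln n$.*

**Proof of the first part.** Fix $p$, and let $I_j,I'_j$ be independent and uniform on $[n]$. Then
$$\mathbb E|\hat\mu_n(t)|^{2p}=\mathbb E\exp\Big(-2\pi^2\Big\|\sum_{j\le p}t\cdot(G_{I_j}-G_{I'_j})\Big\|^2\Big)\le p!\,n^{-p}+e^{-2\pi^2c_{2p}^2|t|^2}.$$
Here the norm is computed with the indices fixed, and Lemma 5.1 applies unless $(I'_j)$ is a permutation of $(I_j)$. Markov's inequality with $p$ large and a union bound give the claim.

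**Proof of the second part.** Fix $t$ with $10\le t_0\le|t|\le\ln n$, and put $u_i=t\cdot G_i/\|t\cdot G_i\|$. We work in the finite-dimensional space $V_{[n]}$.

By $(\mathcal A_1)$ there are positive numbers $\delta=\delta_n\to0$, independent of $t$, such that the average of the $u_i$ over any set of at least $n^{1/4}$ indices has squared norm at most $\delta$. Consequently,
$$\#\{i:\langle u_i,v\rangle>\sqrt\delta\}<n^{1/4}\quad\text{for every unit vector }v.\tag{3}$$
Put $\tau=4\delta/\ln n$. Call a nonempty set $T\subset[n]$ a *cluster* if there is a unit vector $v_0$ such that $|\langle u_i,v_0\rangle|\le\sqrt\delta$ on $T$ and
$$\#\{i\in T:|\langle u_i,v\rangle|\ge s\}\le4e^{-s^2/\tau}\,\#T\tag{4}$$
for all unit vectors $v\perp v_0$ and all $0\le s\le\sqrt\delta$.

*Every $J\subset[n]$ with $\#J\ge n^{3/4}$ contains a cluster.* The argument trades entropy against correlation, in the spirit of the decompositions of [9]. Let
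$$T(z)=\{i\in J:\langle u_i,z\rangle\ge\|z\|^2\}.$$
The vectors $z$ with $\#T(z)\ge n^{1/4}$ form a closed set, on which $\|z\|^2\le\delta$ by (3). Choose $z$ in this set maximizing the upper semicontinuous function $\|z\|^2+\tau\ln\#T(z)$. Comparison with $z=0$ gives $\#T(z)\ge n^{-1/4}\#J\ge\sqrt n$.

Write $z=\|z\|v_0$ with $v_0$ a unit vector. For a unit vector $v\perp v_0$ and $0\le s\le\sqrt\delta$, the indices $i\in T(z)$ with $\langle u_i,v\rangle\ge s$ belong to $T(z+sv)$. By maximality, their number is at most
$$\max\big(n^{1/4},\,e^{-s^2/\tau}\#T(z)\big)=e^{-s^2/\tau}\#T(z).$$
Removing from $T(z)$ the fewer than $2n^{1/4}$ indices with $|\langle u_i,v_0\rangle|>\sqrt\delta$ leaves a cluster.

We may therefore partition $[n]$ into clusters and a remainder of size less than $n^{3/4}$. The remainder contributes at most $n^{-1/4}\le|t|^{-d-3}/2$ to $|\hat\mu_n(t)|$. By a union bound, it suffices to prove that, uniformly in $t$ and in the cluster $T$,
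$$\mathbb P\big(|m_T|>|t|^{-d-3}/2\big)=O(n^{-A-2}),\qquad m_T=\frac1{\#T}\sum_{i\in T}\mathbf e(-t\cdot G_i).\tag{5}$$

Let $p=2\lceil\ln n/\ln|t|\rceil$, which tends to infinity uniformly in $t$. For $I_1,\dots,I_p$ independent and uniform on $T$,
$$\mathbb E|m_T|^p=\mathbb E\exp\Big(-2\pi^2\|t\cdot G_1\|^2\,\Big\|\sum_{j\le p}(-1)^ju_{I_j}\Big\|^2\Big).\tag{6}$$
Let $w_j$ be the projection of $(-1)^ju_{I_j}$ on $v_0^\perp$, so that $1/2\le\|w_j\|^2\le1$. Put $S_j=w_1+\dots+w_j$ and $\xi_j=\langle w_j,S_{j-1}\rangle/\|S_{j-1}\|$, with $\xi_j=0$ if $S_{j-1}=0$. By (4),
$$\mathbb E\big(e^{\min(\xi_j^2,\delta)/(2\tau)}\mid I_1,\dots,I_{j-1}\big)\le5.$$
Hence, for fixed $a>0$, we have $\sum_j\min(\xi_j^2,\delta)\le a\delta$ outside an event of probability $5^pn^{-a/8}$. When this inequality holds, at most $a$ of the $\xi_j^2$ exceed $\delta$, and so
$$\sum_j|\xi_j|\le a+\sqrt{a\delta p}\le\sqrt p/16.$$
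Now use the identity
$$\|S_j\|^2-\|S_{j-1}\|^2=2\|S_{j-1}\|\xi_j+\|w_j\|^2.$$
For $M=\max_j\|S_j\|$ it gives $M^2\le M\sqrt p/8+p$, so $M\le2\sqrt p$. It then gives $\|S_p\|^2\ge p/2-M\sqrt p/8\ge p/4$. By (6),
$$\mathbb E|m_T|^p\le5^pn^{-a/8}+e^{-\pi^2c_1^2|t|^2p/2}.$$
Since $2\ln n\le p\ln|t|\le4\ln n$ and $|t|\ge10$, Markov's inequality bounds the probability in (5) by
$$n^{4(d+4)}\big(n^{-a/8}+n^{-\pi^2c_1^2|t|^2/\ln|t|}\big).$$
Choosing $a$ and $t_0$ large proves (5). $\square$

### 5.4. Proof of Theorem 2.1

Put $\varepsilon=n^{-1/(12d)}$ and $R=\lceil n^{1/(6d)}\rceil$. Let $\tilde G$ be an independent copy of $G$, and define
$$G'=\sqrt{1-\varepsilon^2}\,G-\varepsilon\tilde G,\qquad G''=\varepsilon G+\sqrt{1-\varepsilon^2}\,\tilde G.$$
Then $G'$ and $G''$ are independent, each has the law of $G$, and $G=\sqrt{1-\varepsilon^2}\,G'+\varepsilon G''$. Let $\mathcal G_n=\sigma(G')$, and build $g_n$ from $G'$ as $f_n$ is built from $G$. W.o.p., $\max_{i\le n}|G_i-G_i'|\le\varepsilon\ln n$, and then
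$$\|f_n-g_n\|_\infty\le cst\,\varepsilon(\ln n)^{d+2}\le n^{-\chi}.\tag{7}$$

Let $\Psi$ be the product de la Vallée Poussin kernel of order $R$. It is even and $\|\Psi\|_1\le3^d$. Its Fourier coefficients lie in $[0,1]$, equal $1$ for $|t|_\infty\le R$, and vanish for $|t|_\infty\ge2R$. Given $B$ with $|B|\le L\ln n/n$, put $h=\mathbf 1_B*\Psi$ and $\lambda=3^dL\ln n$. Then
$$\|h\|_1\le\lambda/n,\qquad\|h\|_\infty\le(4R)^d|B|\le n^{-1/2}.$$

Choose $K\ge\max(A,1)$ with $e^2C_*3^dL/K\le e^{-9}$. Let $\mathcal S$ be the family of regular sets for $k=\lceil K\ln n\rceil$. We apply Lemma 5.4 to $x=(\mathbf 1_B(X_i))_{i\le n}$ and to $x'=(h(X_i))_{i\le n}$. The corresponding truncated products are
$$Y=\mathbf 1_{\mathbb X_n\cap B=\emptyset},\qquad Y'=\mathbf 1_{H(x')\le2k+1}\prod_{i\le n}(1-h(X_i)).$$
All the estimates below are uniform in $B$.

**Control of the truncation.** By $(\mathcal R_2)$, for $S$ regular, both $\mathbb E|x_S|$ and $\mathbb E|x'_S|$ are at most $(eC_*)^k(\lambda/n)^{\#S}$. Among the pairs $(S,i)$ occurring in $\Delta$, at most $n^{k+1}/k!$ have $\#S=k$. By Lemma 5.3, for any fixed $A'$, at most $n^{1-A'}n^s/s!$ have $\#S=s<k$. Therefore both $\mathbb E\Delta(x)$ and $\mathbb E\Delta(x')$ are at most
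$$n(eC_*)^k\big((e\lambda/k)^k+n^{-A'}e^\lambda\big)\le2e^{-8k},$$
where $A'$ is chosen large after $K$. Lemma 5.4 yields
$$\mathbb E|Y-Z(x)|+\mathbb E|Y'-Z(x')|\le e^{-5k},\qquad\mathbb P\big(H(x')>2k+1\big)\le2e^{-8k}.\tag{8}$$

**Control of the smoothing.** Let $S$ be regular, and put $b=\pi^2\varepsilon^2k^{-4}$. By $(\mathcal R_1)$, the conditional law of $(X_i)_{i\in S}$ given $\mathcal G_n$ has Fourier coefficients of modulus at most $e^{-2b|t|^2}$, for $t\in(\mathbb Z^d)^S$. The Fourier coefficients of $\mathbf 1_B^{\otimes S}$ and $h^{\otimes S}$ have modulus at most one and agree for $|t|_\infty\le R$. By Parseval's identity,
$$|\mathbb E(x_S-x'_S\mid\mathcal G_n)|\le2\sum_{|t|>R}e^{-2b|t|^2}\le2e^{-bR^2}\Big(\sum_{u\in\mathbb Z}e^{-bu^2}\Big)^{dk}.$$
Here $bR^2\ge n^{1/(6d)}k^{-4}$, whereas the last factor and $\#\mathcal S$ are both $\exp(O(\ln^2n))$. Thus $|\mathbb E(Z(x)-Z(x')\mid\mathcal G_n)|\le e^{-5k}$. By (8) and Markov's inequality, outside an event of probability $2e^{-k}$,
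$$|\mathbb E(Y-Y'\mid\mathcal G_n)|\le e^{-4k}.\tag{9}$$

**Evaluation of $Y'$.** Let $\Omega$ be the event on which $H(x')\le2k+1$, the bound (7) holds, and the first conclusion of Lemma 5.5 holds. Then $\mathbb P(\Omega^c)\le3e^{-8k}$. On $\Omega$,
$$\sum_ih(X_i)=n\int_B\mu_n*\Psi,\qquad\|\mu_n*\Psi-f_n\|_\infty\le(4R)^dn^{-1/3},\qquad\sum_ih(X_i)^2\le\frac{2k+1}{\sqrt n}.$$
Hence, on $\Omega$,
$$\ln Y'=-n\int_Bg_n+O\big(\varepsilon(\ln n)^{d+3}\big),\qquad n\int_Bg_n\le2k+2.$$
Everywhere, $0\le Y'\le e^{2k+1}$.

Outside an event of probability $3e^{-k}$, we have $\mathbb P(\Omega^c\mid\mathcal G_n)\le e^{-7k}$. In that case $n\int_Bg_n\le2k+2$ almost surely, because this inequality is $\mathcal G_n$-measurable and holds on $\Omega$. Together with (9), this shows that, with probability at least $1-5e^{-k}\ge1-5n^{-A}$,
$$\mathbb E(Y\mid\mathcal G_n)\,e^{n\int_Bg_n}=1+O\big(\varepsilon(\ln n)^{d+3}\big)+O(e^{-2k}).$$
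The error is $o(n^{-\chi})$. $\square$

### 5.5. Proof of Proposition 2.2

By $(\mathcal A_1)$ the sequence is ergodic, so $\hat\mu_n(t)\to\hat f(t)$ almost surely for each $t$. By Lemma 5.5 and the Borel–Cantelli lemma, almost surely, $|\hat\mu_n(t)|\le|t|^{-d-3}$ for all large $n$ and all $t_0\le|t|\le\ln n$. Dominated convergence gives $f_n\to f$ in $C^2$.

For the lower bound, first fix a cube $Q$. Let $k=\lceil K\ln n\rceil$, and let $I_1,\dots,I_k$ be independent, uniform on $[n]$, and independent of $G$. By Lemma 5.2 and (2), the conditional probability of $\{X_{I_j}\in Q\}$ given $(I_l,G_{I_l})_{l<j}$ is at least $(1-n^{-1/2})c_*|Q|$. Therefore
$$\mathbb E(1-\mu_n(Q))^k\le\big(1-\tfrac34c_*|Q|\big)^k.$$
Since $K$ is arbitrary, Markov's inequality shows that $\mu_n(Q)\ge c_*|Q|/2$ w.o.p.

Fix $A$. Take $t_0$ as in Lemma 5.5, large enough that $\sum_{|t|\ge t_0}|t|^{-d-3}\le c_*/8$. Choose a product Fejér kernel $\Phi$ with $\sum_{|t|<t_0}(1-\hat\Phi(t))\le c_*/8$. Then $\|f_n-\mu_n*\Phi\|_\infty\le c_*/4$ with probability $1-O(n^{-A})$.

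Partition $\mathbb T^d$ into finitely many cubes so small that $\sum_Q|Q|\inf_{y\in Q}\Phi(x-y)\ge3/4$ for every $x$. Then $\mu_n*\Phi\ge3c_*/8$ w.o.p. Hence $\min f_n\ge c_*/8$ with probability $1-O(n^{-A})$. $\square$

### 5.6. Proof of Theorem 2.3

Write $d_n=d_H(\mathbb X_n,\mathbb T^d)$, and define $\rho_n(c)$ by $n\omega_d\rho_n(c)^d=c\ln n$. By Theorem 2.1, Proposition 2.2 and the Borel–Cantelli lemma, $g_n\to f$ uniformly, almost surely.

**Upper bound.** Let $c'>c>0$. Take a set of $O(n)$ points that is $n^{-1/d}$-dense in $\mathbb T^d$. If $d_n>\rho_n(c')$, some ball of radius $\rho_n(c)$ centered at one of these points is empty. By Theorem 2.1, for all $m,A>0$,
$$\mathbb P\big(d_n>\rho_n(c'),\ \min g_n\ge m\big)=O(n^{1-cm}+n^{-A}).\tag{10}$$
If $m<f_*$ and $cm>1$, this bound is summable along $n=\lceil\vartheta^j\rceil$, for every $\vartheta>1$. Since $d_n$ is nonincreasing, letting $\vartheta\downarrow1$ and $c'\downarrow1/f_*$ gives
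$$\limsup_n\frac{n\omega_dd_n^d}{\ln n}\le\frac1{f_*}\quad\text{a.s.}$$

**Lower bound.** Let $m>f_*$ and $cm<1$. Choose a ball $U$ with $\sup_Uf<m$. It contains at least $cst\,n/\ln n$ disjoint balls $B_j$ of radius $\rho_n(c)$. Let $W$ be the number of empty ones, and put $\Lambda=\sum_j\exp(-n\int_{B_j}g_n)$. Theorem 2.1, applied to the sets $B_j$ and $B_j\cup B_l$, gives w.o.p.
$$|\mathbb E(W\mid\mathcal G_n)-\Lambda|\le n^{-\chi}\Lambda,\qquad\mathbb E(W(W-1)\mid\mathcal G_n)\le(1+n^{-\chi})\Lambda^2.$$
By Chebyshev's inequality, we then have $\mathbb P(W=0\mid\mathcal G_n)\le cst\,(\Lambda^{-1}+n^{-\chi})$. If $\sup_Ug_n\le m$, then $\Lambda\ge cst\,n^{1-cm}/\ln n$. Hence $\mathbb P(d_n<\rho_n(c),\ \sup_Ug_n\le m)$ decays polynomially. The same subsequence argument gives the matching almost sure lower bound.

**Moments.** W.o.p., $\min g_n\ge c_*/9$. Apply (10) with $m=c_*/9$ and $c$ large. For every $A$ we obtain $c'$ with $\mathbb P(d_n>\rho_n(c'))=O(n^{-A})$. As $d_n$ is bounded, $nd_n^d/\ln n$ is bounded in every $L^p$. Uniform integrability completes the proof. $\square$

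### 5.7. Proof of Theorem 2.4

**First part.** Divide the circle into cells $C_j=[jw,(j+1)w[$ of length $w=1/(n\lceil\ln n\rceil)$. Consider integers $l\ge1$ with $lw\le2\ln n/(f_*n)$. Let $A_j(l)$ be the event that $C_{j-1}$ meets $\mathbb X_n$ and $[jw,(j+l)w[$ does not. Put $W(l)=\sum_j\mathbf 1_{A_j(l)}$. Then
$$\{M_n<lw\}\subset\{W(l)=0\}\subset\{M_n\le(l+1)w\}.\tag{11}$$

Fix $p$ and distinct $j_1,\dots,j_p$. If two of the arcs $[(j_a-1)w,(j_a+l)w[$ overlap, the events $A_{j_a}(l)$ are incompatible. Otherwise, inclusion–exclusion writes the conditional probability of their intersection as a signed sum of $2^p$ avoidance probabilities.

Only polynomially many sets arise in this way, so the estimate of Theorem 2.1 holds for all of them simultaneously w.o.p. Moreover, with probability tending to one, $n\int_{C_j}g_n$ is of order $1/\ln n$ uniformly in $j$. The cancellation in the signed sum thus costs a factor $O((\ln n)^p)$, which is $o(n^{\chi})$. We conclude that, uniformly in $l$ and in nonoverlapping tuples,
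$$\mathbb P\Big(\bigcap_{a\le p}A_{j_a}(l)\Bigm|\mathcal G_n\Big)=(1+o_{\mathbb P}(1))\prod_{a\le p}\pi_{j_a},\qquad\pi_j=\Big(n\int_{C_{j-1}}g_n\Big)\exp\Big(-n\int_{jw}^{(j+l)w}g_n\Big).\tag{12}$$

Fix $x\in\mathbb R$ and take
$$l=\Big\lfloor\frac{b_n+x}{nw\min g_n}\Big\rfloor.$$
This integer is $\mathcal G_n$-measurable and lies in the permitted range with probability tending to one. By (7), $nlw\min f_n=b_n+x+o_{\mathbb P}(1)$. Since $f_n\to f$ in $C^2$ and $f$ has a unique, nondegenerate minimum, (7) and Laplace's method give
$$\sum_j\pi_j=(1+o_{\mathbb P}(1))\,n\int_{\mathbb T} f_ne^{-nlwf_n}=(1+o_{\mathbb P}(1))\,nf_*e^{-b_n-x}\sqrt{\frac{2\pi f_*}{f''_*\ln n}}.$$
By the definition of $b_n$, this tends to $e^{-x}$ in probability. Also $l\max_j\pi_j\to0$ in probability, so overlapping tuples contribute $o_{\mathbb P}(1)$ to $(\sum_j\pi_j)^p$.

By (12), the $p$-th conditional factorial moment of $W(l)$ tends to $e^{-px}$ in probability, for every $p$. The method of moments, applied along almost surely convergent subsequences, gives $\mathbb P(W(l)=0)\to\exp(-e^{-x})$. The first part follows from (11), (7) and $nw\to0$.

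**Second part.** We expand $f_n$ in Hermite polynomials, as is customary for long memory [6]. Put
$$\zeta_i=G_i/\sigma,\qquad U_1=\frac1n\sum_{i\le n}\zeta_i,\qquad U_2=\frac1n\sum_{i\le n}(\zeta_i^2-1),\qquad\bar r_q=\frac1{n^2}\sum_{i,j\le n}r(i-j)^q.$$
The hypothesis gives $(\ln n)^q\bar r_q\to\gamma^q$ for $q=1,2$, and $n^{-2}\sum_{i,j}|r(i-j)|^3=O((\ln n)^{-3})$. In particular $U_1^2=O_{\mathbb P}(1/\ln n)$. By Lemma 5.1, $r_*=\sup_{j\ne0}|r(j)|<1$.

With $s=2\pi\sigma t$, orthogonality of the Hermite polynomials gives
$$\begin{aligned}\mathbb E\Big|\hat\mu_n(t)-e^{-s^2/2}\Big(1-\mathrm isU_1-\frac{s^2}2U_2\Big)\Big|^2&=\frac{e^{-s^2}}{n^2}\sum_{i,j}\sum_{q\ge3}\frac{(s^2r(i-j))^q}{q!}\\&\le\frac1n+cst\,\frac{s^6e^{-(1-r_*)s^2}}{(\ln n)^3}.\end{aligned}$$
Summing the square roots of these bounds over $|t|\le\ln n$, with weights $1+|t|$, we obtain
$$f_n=f-\sigma U_1f'+\frac{\sigma^2}2U_2f''+O_{\mathbb P}\big((\ln n)^{-3/2}\big)\quad\text{in }C^1.$$
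By symmetry, $f'(1/2)=f'''(1/2)=0$. Since $f_n\to f$ in $C^2$, it follows that
$$\min f_n=f_n(1/2)-(1+o_{\mathbb P}(1))\frac{f_n'(1/2)^2}{2f''_*}=f_*+\frac{\sigma^2f_*''}2(U_2-U_1^2)+o_{\mathbb P}\Big(\frac1{\ln n}\Big).$$
Now $\mathbb E(U_2-U_1^2)=-\bar r_1$. By Jensen's inequality,
$$\operatorname{Var}(U_2-U_1^2)=2\bar r_2+2\bar r_1^2-\frac4n\sum_{i\le n}\operatorname{Cov}(\zeta_i,U_1)^2\le2(\bar r_2-\bar r_1^2)=o\big((\ln n)^{-2}\big).$$
Hence $(f_*-\min f_n)\ln n\to\gamma\sigma^2f''_*/2$ in probability. Since $nM_n/\ln n\to1/f_*$, the second part follows from the first. $\square$

### 5.8. Proof of Proposition 3.1

Regard $\nu$ as a measure on $\mathbb T$, and suppose that its absolutely continuous part has density at least $c>0$ on a set $E$ with $|E|>0$. Let $\varphi_j(\lambda)=\mathbf e(j\lambda)$. For $S\subset[n]$, let $F_S$ be the span of $(\varphi_i)_{i\in S}$ in $L^2(E)$. Then
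$$\operatorname{Var}(G_j\mid G_i,\ i\in S)\ge c\operatorname{dist}(\varphi_j,F_S)^2.$$
Bessel's inequality, applied to each vector of an orthonormal basis of $F_S$, gives
$$\sum_{j\le n}\operatorname{dist}(\varphi_j,F_S)^2\ge n|E|-\#S.$$
We can therefore choose successively at least $n|E|/2$ indices in $[n]$, each having conditional variance at least $c|E|/2$ given the variables chosen before it. The corresponding wrapped conditional densities are bounded below by a constant $a>0$. Thus (1) holds with $\theta^*=|E|/2$ and $\kappa_\epsilon=a\epsilon$.

For the second part we use [10, Theorem 2 and Remark 7]: for every $\ell>0$, the limit of $-n^{-1}\ln\mathbb P(\max_{i\le n}|G_i|<\ell)$ is positive if and only if $\nu$ has a nonzero absolutely continuous part. If $\nu$ is singular, the whole sample therefore stays at distance greater than $1/4$ from the point $1/2$ with probability $e^{-o(n)}$. This contradicts (1). $\square$

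### 5.9. Proof of Proposition 4.1

Start with $q_1=10$. Given $q_j$, choose $n_j\ge j$ with $a_{n_j}\le1/(jq_j)$, and put $q_{j+1}=100n_j^2q_j$. Let $\nu$ be the law of $\lambda=\sum_l\eta_l/q_l$, where the $\eta_l$ are independent fair signs. This measure is symmetric and has no atoms. The Gaussian sequence with spectral measure $\nu$ therefore satisfies $(\mathcal A_2)$ and is ergodic [5].

If $i\le n_j$ is a multiple of $q_j$, then $i\lambda$ lies within $2n_j/q_{j+1}$ of an integer. Hence $\|G_i-G_0\|\le4\pi n_j/q_{j+1}$, and
$$\mathbb E\max_{i\le n_j}|G_i-G_{i\bmod q_j}|\le\frac{4\pi n_j^2}{q_{j+1}}\le\frac1{4q_j}.$$
Any set of $q_j$ points is at Hausdorff distance at least $1/(2q_j)$ from $\mathbb T$. Consequently,
$$\mathbb E\big(d_H(\mathbb X_{n_j},\mathbb T)\big)\ge\frac1{4q_j}\ge\frac{j\,a_{n_j}}4.\qquad\square$$
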